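\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\Hh}{\widehat{H}}
\newcommand{\Perg}{\mathbb{P}_{\mathrm{erg}}}
\newcommand{\Ex}{\mathrm{E}}

\begin{document}

\title{The Exact Rate of Universally Typical Sets\\ for Sampling Windows of Arbitrary Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kr\"uger, Mont\'ufar, Seiler and Siegmund-Schultze showed that one sequence of sets of exponential rate $h_0$ captures the samples on growing cubes of all finite-alphabet ergodic sources on $\Z^d$ of entropy rate below $h_0$. We determine the smallest possible rate when $\Z^d$ is replaced by any countably infinite amenable group and the cubes by any finite windows whose cardinalities tend to infinity. There are two rates, one for typicality in probability and one for almost-sure typicality. The first is given by a formula in the local densities of the windows, the second by a combinatorial maximal inequality. Both are attained by sets of arrays of small empirical entropy. For $h_0$ below the logarithm of the alphabet size, the almost-sure rate equals $h_0$ exactly for the F\o lner sequences that satisfy the pointwise ergodic theorem for bounded functions. On countable non-amenable groups, with Rokhlin entropy, no rate below the trivial one is possible.
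\end{abstract}

\section{INTRODUCTION}

A sequence of sets is universally typical for a class of sources if it asymptotically contains the samples of every source in the class. Its exponential growth rate is the number of bits per observed symbol spent by a fixed-length code that serves the whole class. For ergodic sources on $\Z^d$ with a finite alphabet $\A$ and entropy rate below $h_0$, observed on growing cubes, the optimal rate is $h_0$. This is the main theorem of Kr\"uger, Mont\'ufar, Seiler and Siegmund-Schultze~\cite[Theorem~3.1]{KMSS}, which builds on the one-dimensional theory in~\cite{OW,Shields}.

Other work gives the same rate for other codes and other groups. A multidimensional code of Lempel-Ziv type is constructed in~\cite{KMSS2}. Versions of Brudno's theorem give universally typical sets, since there are few short programs. The most general one known to us is due to Alpeev~\cite{Alpeev}, following Moriakov~\cite{Moriakov}. It concerns computable amenable groups and tempered F\o lner sequences that satisfy a further condition called modesty. In all these results the windows have a negligible boundary.

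An image with missing pixels, or a signal read at irregular times, is observed on windows whose boundary is not negligible. An observed symbol may then carry information about unobserved sites, and it can cost more than the entropy rate. The closest earlier results on this effect belong to the theory of sequence entropy. By a theorem of Krug and Newton~\cite{KN}, extended to arbitrary windows $F_n$ in amenable groups by Carrasco-Vargas~\cite{CV}, sampling multiplies a positive entropy by
\[
C(\mathcal F)=\sup_{K\text{ finite}}\ \limsup_{n\to\infty}\frac{|KF_n|}{|F_n|}.
\]
That statement takes a supremum over all finite partitions, so the alphabet is unbounded, and it concerns Shannon entropies only. For a fixed alphabet it suggests the rate $\min\{C(\mathcal F)h_0,\log|\A|\}$. This turns out to be too large in general for typicality in probability, and it can be too small for almost-sure typicality.

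In this paper we find both optimal rates, on every countably infinite amenable group and for every sequence of windows with $|F_n|\to\infty$. No invariance, nesting, temperedness, speed of growth or computability is assumed. To our knowledge the result is new already on $\Z$. For example, if a fraction $\delta>0$ of the sites of a cube is observed through a periodic mask, both rates equal $\min\{h_0/\delta,\log|\A|\}$. In general they differ, and every ordered pair of values between $h_0$ and $\log|\A|$ occurs.

The proofs use several known ideas. Shearer's inequality~\cite{CGFS} replaces packings, as it does in the entropy theory of amenable groups~\cite{DFR}. Finite systems whose subsystems have nearly the largest entropy allowed by the total entropy were constructed by Buzzi and Zambotti~\cite{BZ}. We need such a property for all subsystems and for min-entropy, and obtain it from random linear codes. These codes are placed on random cells of the kind used in~\cite{CKR}. The almost-sure statements use Calder\'on's transference~\cite{Calderon}, random translations as in~\cite{Sawyer}, and the convexity argument that bounds fluctuations of ergodic averages~\cite{AR,Warren}.

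\section{SETTINGS}

Except in Theorem~\ref{nonamen}, $G$ is a countably infinite amenable group with identity $e$. A sequence of finite non-empty sets $B_j\subset G$ is a \emph{F\o lner sequence} if $|gB_j\triangle B_j|/|B_j|\to0$ for every $g\in G$. In $\Z^d$ we put $\Lambda_n=\{0,\dots,n-1\}^d$. Logarithms are to base $2$, $H_2$ is the binary entropy function, and $a_+=\max\{a,0\}$.

Let $\A$ be a finite alphabet with $|\A|\ge2$, and put $L:=\log|\A|$. The group acts on $\Sigma=\A^G$ by $\sigma_tx(g)=x(gt)$, and $\Perg$ is the set of ergodic invariant probability measures. For finite $F\subset G$ we write $x_F$ for the restriction of $x$ to $F$ and $\mu^F$ for its law. The entropy rate is $h(\mu)=\lim_jH(\mu^{B_j})/|B_j|$, along any F\o lner sequence. Kieffer's Shannon-McMillan theorem~\cite{Kieffer} states that for $\mu\in\Perg$, along any F\o lner sequence,
\begin{equation}\label{SM}
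-\frac1{|B_j|}\log\mu^{B_j}(\{x_{B_j}\})\longrightarrow h(\mu)\quad\text{in probability}.
\end{equation}
A random set $Z\subset G$ is \emph{stationary} if $Zt$ has the law of $Z$ for every $t$. A \emph{factor of i.i.d.} is an equivariant measurable function of an i.i.d.\ field on $G$. Such factors are ergodic.

We fix $0<h_0\le L$ and a sequence of \emph{windows}, that is, finite non-empty sets $F_n\subset G$ with $|F_n|\to\infty$. The \emph{rate} of a sequence of sets $\U_n\subset\A^{F_n}$ is $\limsup_n|F_n|^{-1}\log|\U_n|$.

\medskip
Let $K,F\subset G$ be finite and non-empty, and let $y\in\A^F$. At a position $t\in G$, the block $K$ sees the \emph{trace} $\Gamma_t=\{k\in K:kt\in F\}$ and the \emph{$K$-word} $(y(kt))_{k\in\Gamma_t}$. For $\emptyset\ne\Gamma\subset K$ let $N_\Gamma$ be the number of positions with trace $\Gamma$, and note that $N_\Gamma\le|F|$. If $N_\Gamma>0$, let $\tilde\mu_y^\Gamma$ be the empirical distribution on $\A^\Gamma$ of the words at these positions. The \emph{empirical $K$-block entropy} of $y$ is
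\[
\Hh_K(y):=\frac1{|K|}\sum_{\Gamma\neq\emptyset}N_\Gamma\,H(\tilde\mu_y^\Gamma).
\]
The \emph{local density} of $F$ is $f_K(t):=|F\cap Kt|/|K|$. Each site lies in exactly $|K|$ of the sets $Kt$. Hence $\sum_tf_K(t)=|F|$ and $\Hh_K(y)\le L|F|$.

\begin{definition}[Cost of a window]
For finite sets $K\ne\emptyset$ and $F$, and any $Z\subset G$, let
\[
\Psi_K(F,Z):=\min_{E\subset F\setminus Z}\big(h_0|KE|+L|F\setminus E|\big),\qquad \Psi_K(F):=\Psi_K(F,\emptyset).
\]
\end{definition}

Thus a part $E$ of the window is described, together with its neighbourhood $KE$, at $h_0$ bits per site. The rest is listed symbol by symbol, and the sites in $Z$ have to be listed. The cost is non-decreasing in $K$ and in $Z$. Directly from the definition,
\begin{gather}
\Psi_K(F,Z)=L|F\cap Z|+\Psi_K(F\setminus Z)\le L|F|,\label{split}\\
h_0|F|+(L-h_0)|F\cap Z|\le\Psi_K(F,Z)\le\Psi_K(F)+L|F\cap Z|.\label{sandwich}
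\end{gather}

\begin{definition}[Stable levels]\label{stable}
Let $\varphi=(\varphi_n)$ be a sequence of real functions of a set $Z\subset G$, where $\varphi_n$ is non-decreasing and depends only on $Z\cap F_n$. A number $r$ is a \emph{stable level} of $\varphi$ if there are finite constants $C,N$ such that
\begin{equation}\label{taub}
\big|\{t\in G:\varphi_n(Zt^{-1})>r\text{ for some }n\ge N\}\big|\le C|Z|\quad\text{for all finite }Z\subset G.
\end{equation}
We write $\vartheta(\varphi)$ for the infimum of the stable levels.
\end{definition}

In harmonic analysis, inequalities like~\eqref{taub} are called Tauberian conditions~\cite{CF}. The two rates studied in this paper are
\[
\rho:=\sup_K\ \limsup_{n\to\infty}\frac{\Psi_K(F_n)}{|F_n|},\qquad
\rho^*:=\sup_K\ \vartheta\Big(\frac{\Psi_K(F_n,\cdot)}{|F_n|}\Big),
\]
where $K$ runs over the finite non-empty subsets of $G$. They depend only on $h_0$, $L$ and the geometry of the windows. Taking $Z=\emptyset$ in~\eqref{taub}, and using \eqref{split} and \eqref{sandwich}, we get $h_0\le\rho\le\rho^*\le L$. We also put $\zeta:=\vartheta(|F_n\cap\cdot\,|/|F_n|)\in[0,1]$. By~\eqref{sandwich},
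\begin{equation}\label{zeta}
h_0+(L-h_0)\zeta\le\rho^*\le\rho+L\zeta.
\end{equation}

\section{RESULTS}

Choose any F\o lner sequence $(K_n)$, with repetitions allowed, that grows so slowly that $(|\A|+1)^{|K_n|}\le|F_n|^{1/2}$ for large $n$. In $\Z^d$ one can take cubes of side $\big\lfloor(\frac12\log_{|\A|+1}|F_n|)^{1/d}\big\rfloor$ for large $n$. Define
\[
\T_n(r):=\{y\in\A^{F_n}:\Hh_{K_n}(y)\le r|F_n|\}.
\]
Our main result says that these sets are optimal in both senses of typicality.

\begin{theorem}[Universally typical sets for arbitrary windows]\label{main}
Let $G$ be a countably infinite amenable group, let $F_n\subset G$ be finite with $|F_n|\to\infty$, and let $0<h_0\le L$.
\begin{enumerate}
\item[a)] For every $\mu\in\Perg$ with $h(\mu)<h_0$ we have $\mu^{F_n}(\T_n(\rho))\to1$, and $x_{F_n}\in\T_n(\rho^*)$ for all large $n$, $\mu$-almost surely.
\item[b)] For every $r\in[0,L]$ we have $\lim_n|F_n|^{-1}\log|\T_n(r)|=r$.
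\end{enumerate}
Neither rate can be lowered, even by sets adapted to the source:
\begin{enumerate}
\item[c)] For every $r<\rho$ there is a finitely dependent $\mu\in\Perg$ with $h(\mu)<h_0$ such that every sequence $(\U_n)$ of rate at most $r$ has $\liminf_n\mu^{F_n}(\U_n)=0$.
\item[d)] For every $r<\rho^*$ there is a factor of i.i.d.\ $\mu\in\Perg$ with $h(\mu)<h_0$ such that, for every sequence $(\U_n)$ of rate at most $r$, $\mu$-almost surely $x_{F_n}\notin\U_n$ infinitely often.
\end{enumerate}
Moreover, for every F\o lner sequence $(B_j)$,
\begin{equation}\label{density}
\rho=\lim_{j\to\infty}\ \limsup_{n\to\infty}\frac{\Phi_{B_j}(F_n)}{|F_n|},\qquad
\Phi_B(F):=\sum_{t\in G}\min\Big\{L\frac{|F\cap Bt|}{|B|},\,h_0\Big\}.
\end{equation}
\end{theorem}

The next statement evaluates the rates in several cases. In particular it identifies all windows for which the rate $h_0$ of~\cite{KMSS} remains valid.

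\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main}, let $h_0<L$.
\begin{enumerate}
\item[a)] $\rho=h_0$ if and only if $(F_n)$ is a F\o lner sequence. In that case $\rho^*=h_0+(L-h_0)\zeta$.
\item[b)] $\rho^*=h_0$ if and only if $(F_n)$ is a F\o lner sequence along which, in every ergodic probability-preserving action of $G$, the averages of every bounded measurable function converge almost surely to its mean.
\item[c)] Let $F_n=S\cap\Lambda_n$, where $S\subset\Z^d$ satisfies $|F_n|/n^d\to\delta>0$ and
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\frac1{n^d}\sum_{t\in\Lambda_n}\Big|\frac{|S\cap(\Lambda_k+t)|}{k^d}-\delta\Big|=0.
\]
Then $\rho=\rho^*=\min\{h_0/\delta,L\}$.
\item[d)] Whenever $h_0\le r\le r^*\le L$, there are windows in $\Z$ with $\rho=r$ and $\rho^*=r^*$.
\end{enumerate}
\end{corollary}

By Lindenstrauss' pointwise ergodic theorem~\cite{Lind}, part b) applies to every tempered F\o lner sequence. Part c) applies to non-empty periodic sets and, by the ergodic theorem, to almost every realization of an ergodic random set of positive density. The choice $S=\Z^d$ gives the existence statement of~\cite[Theorem~3.1]{KMSS}. The converse statements of that theorem follow from Theorem~\ref{extremal} below, with $K=\{0\}$, and the Borel-Cantelli lemma.

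\medskip
We now state the assertions on which Theorem~\ref{main} rests. The first takes over the role of the packing lemma of~\cite{KMSS}. It relies on Shearer's inequality~\cite{CGFS}: if each index of a finite random vector $Y$ lies in at least $m$ of the sets $S_i$, then $mH(Y)\le\sum_iH(Y_{S_i})$.

\begin{lemma}[Covering lemma]\label{cover}
Let $F,K,B\subset G$ be finite and non-empty.
\begin{enumerate}
\item[a)] For $u\ge0$, at most $(|F|+1)^{(|\A|+1)^{|K|}}2^u$ arrays $y\in\A^F$ have $\Hh_K(y)\le u$.
\item[b)] Let $\partial_BK$ be the set of $s\in G$ such that $Bs$ meets both $K$ and its complement. Then for every $y\in\A^F$,
\[
\Hh_K(y)\le\Hh_B(y)+L|F|\,\frac{|\partial_BK|}{|K|}.
\]
\end{enumerate}
\end{lemma}

For fixed $B$ we have $|\partial_BK_n|/|K_n|\to0$, because $\partial_BK$ is the union of the sets $b^{-1}K\setminus b'^{-1}K$ with $b,b'\in B$. The boundary of the window $F$ does not enter the estimate.

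\begin{proof}[Proof of Lemma~\ref{cover}]
a) Call the family $(\tilde\mu_y^\Gamma)_\Gamma$ the type of $y$. It is determined by at most $(|\A|+1)^{|K|}$ counts, each between $0$ and $|F|$. Let $Y$ be uniform on the set $M$ of arrays with the type of $y$. The average of the laws of the $K$-words of $Y$, over the positions with trace $\Gamma$, is $\tilde\mu_y^\Gamma$. Shearer's inequality and the concavity of entropy give
\[
\log|M|=H(Y)\le\frac1{|K|}\sum_tH(Y_{F\cap Kt})\le\Hh_K(y).
\]
Summing over the types proves a).

b) Let $\tau$ be uniform on $V=K^{-1}F$, and let $\Gamma$ and $W$ be the trace and the $K$-word of $y$ at $\tau$. Then $H(W\mid\Gamma)=|K|\Hh_K(y)/|V|$. Shearer's inequality, applied for each value of $\Gamma$, gives
\[
|B|\,H(W\mid\Gamma)\le\sum_{s\in G}H(W_{\Gamma\cap Bs}\mid\Gamma).
\]
There are at most $|K|$ elements $s$ with $Bs\subset K$. For such $s$, the word $W_{\Gamma\cap Bs}$ is a relabelling of the $B$-word at $s\tau$, and $s\tau$ is uniform on $sV\supset B^{-1}F$. The corresponding term is therefore at most
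\[
H(W_{\Gamma\cap Bs}\mid\Gamma\cap Bs)=|B|\Hh_B(y)/|V|.
\]
For $s\in\partial_BK$ the term is at most $L\,\Ex|F\cap Bs\tau|\le L|B||F|/|V|$. All other terms vanish. Multiplying by $|V|/(|B||K|)$ proves b).
\end{proof}

The second assertion translates stable levels into probability.

\begin{lemma}[Transference lemma]\label{transfer}
Let $\varphi$ be as in Definition~\ref{stable}.
\begin{enumerate}
\item[a)] If \eqref{taub} holds, then every stationary random set $Z$ satisfies
\[
\Pr\big(\varphi_n(Z)>r\text{ for some }n\ge N\big)\le C\Pr(e\in Z).
\]
\item[b)] If $r$ is not stable, then for every $\delta>0$ there is a random set $Z$, a factor of i.i.d., such that $\Pr(e\in Z)\le\delta$ and almost surely $\varphi_n(Z)>r$ for infinitely many $n$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{transfer}]
a) Fix $N'\ge N$. Let $W=F_N\cup\dots\cup F_{N'}$, and let $p$ be the probability that $\varphi_n(Z)>r$ for some $n\in[N,N']$. If $B$ is finite and $t\in B$, the values $\varphi_n(Zt^{-1})$ for these $n$ depend only on $Z\cap WB$. Apply~\eqref{taub} to this finite set and take expectations. We get $|B|\,p\le C|WB|\Pr(e\in Z)$. Let $B$ run through a F\o lner sequence, and then let $N'\to\infty$.

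b) For each $j\ge1$ there are a finite set $Z_j$ and a finite non-empty set $M_j$ with $|Z_j|\le\delta2^{-j}|M_j|$, such that every $t\in M_j$ has $\varphi_n(Z_jt^{-1})>r$ for some $n\ge j$. Let $W_1,W_2,\dots$ be independent random sets, where $W_j$ contains each site independently with probability $1/|M_j|$. Put $Z=\bigcup_jZ_jW_j$. Then $\Pr(e\in Z)\le\sum_j|Z_j|/|M_j|\le\delta$. The events $W_j\cap M_j^{-1}\ne\emptyset$ are independent and have probability at least $1/2$, so almost surely infinitely many occur. On the $j$-th event $Z\supset Z_jt^{-1}$ for some $t\in M_j$, and hence $\varphi_n(Z)>r$ for some $n\ge j$.
\end{proof}

The lower bounds come from sources that do not depend on the windows. Each of them nearly realizes the cost $\Psi_K$ on all finite sets at once.

\begin{theorem}[Extremal sources]\label{extremal}
For every finite non-empty $K\subset G$ and every $\gamma\in(0,1)$ there is $\mu\in\Perg$ with $h(\mu)<h_0$ such that
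\[
\mu^F(\{y\})\le2^{-\gamma\Psi_K(F)}\qquad\text{for all finite }F\subset G\text{ and all }y\in\A^F.
\]
It is a finite-range factor of i.i.d., and in particular finitely dependent.
\end{theorem}

The upper bounds come from the following estimate.

\begin{theorem}[Empirical-entropy bound]\label{emp}
Let $\mu\in\Perg$ and $h(\mu)<h<h_0$, and put $\kappa=(h_0-h)/L$.
\begin{enumerate}
\item[a)] Let $(B_j)$ be a F\o lner sequence and $\rho'=\liminf_j\limsup_n\Phi_{B_j}(F_n)/|F_n|$. For every $\varepsilon>0$,
\[
\lim_{n\to\infty}\mu\Big(\frac{\Hh_{K_n}(x_{F_n})}{|F_n|}>\rho'-\kappa(L-\rho')+\varepsilon\Big)=0.
\]
\item[b)] $\displaystyle\limsup_{n\to\infty}\frac{\Hh_{K_n}(x_{F_n})}{|F_n|}\le\rho^*-\kappa(L-\rho^*)$ holds $\mu$-almost surely.
\end{enumerate}
\end{theorem}

Finally, amenability cannot be dropped. The \emph{Rokhlin entropy} of an ergodic action is the infimum of the Shannon entropies of its countable generating partitions. For free actions of amenable groups it is the usual entropy; see~\cite{Seward}. The following is a short consequence of theorems of Bowen~\cite{Bowen} and Seward~\cite{Seward}.

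\begin{theorem}[Non-amenable groups]\label{nonamen}
Let $G$ be a countable non-amenable group, and let $h_0>0$, $r<L$ and $\beta\in(0,1)$. There is $\mu\in\Perg$ of Rokhlin entropy below $h_0$ such that $\limsup_n\mu^{F_n}(\U_n)\le\beta$ for all windows with $|F_n|\to\infty$ and all sequences $(\U_n)$ of rate at most $r$.
\end{theorem}

\section{PROOFS}

\begin{proof}[Proof of Theorem~\ref{extremal}]
Choose $h\in(0,h_0)$ and then $\varepsilon\in(0,1)$ such that
\begin{equation}\label{choice}
\frac h{h_0}\cdot\frac{1-\varepsilon}{1+\varepsilon}\ge\gamma,\qquad h+(2+L)\varepsilon<h_0.
\end{equation}

\emph{Codes.} We claim that for all $N$ at least some $N_0$ there is a law $\nu_N$ on $\A^N$ with $H(\nu_N)\le(h+\varepsilon)N$ whose marginal on any $s$ coordinates has all atoms at most
\begin{equation}\label{atoms}
2^{-(1-\varepsilon)\min\{Ls,\,hN\}}.
\end{equation}
Let $k=\lceil hN/L\rceil$, let $p$ be prime, and take a uniformly random $k\times N$ matrix over $\mathbb F_p$. Fix $s$ columns, $1\le s\le k$, and put $u=\lfloor\varepsilon s\rfloor+1\le s$. If their rank is at most $s-u$, then some $u$ of them lie in the span of the other $s-u$. Since $k-s+u\ge\varepsilon k$, this has probability at most
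\[
\binom su\,p^{-u(k-s+u)}\le2^s\,2^{-\varepsilon^2sk}.
\]
The sum over all sets of at most $k$ columns is at most $\sum_{s\ge1}(2N2^{-\varepsilon^2k})^s$, which is less than $1$ for large $N$. So there is a matrix in which, for every $s\le N$, any $s$ columns have rank at least $(1-\varepsilon)\min\{s,k\}$. A uniform vector of its row space takes given values on $s$ coordinates with probability at most $p^{-(1-\varepsilon)\min\{s,k\}}$.

Identify $\A$ with a product of prime fields, and take independent vectors of this kind in the factors. The resulting law satisfies~\eqref{atoms}, and its entropy is at most $kL\le hN+L$. This proves the claim.

\medskip
\emph{Cells.} Enlarging $K$ increases $\Psi_K$, so we may assume $e\in K$ and $|K|\ge2N_0$. Let $\lambda$ be a positive integer and $B$ a finite set of size $b>\lambda$. Let $(\omega_t)_{t\in G}$ be i.i.d.\ marks in $\{1,\dots,\lambda^3,\infty\}$, each finite value having probability $1/(\lambda^2b)$. Put
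\[
T_t=\{g\in Bt:\omega_t<\omega_{t'}\text{ for all }t'\in B^{-1}g\setminus\{t\}\},\qquad T_t^\circ=\{g:Kg\subset T_t\}.
\]
The sets $T_t$ are disjoint and $T_t^\circ\subset T_t$. Call $t$ \emph{bad} if $|T_t|>(1+\varepsilon)|T_t^\circ|$. The \emph{cells} are the non-empty sets $T_t^\circ$ with $t$ not bad. Every cell $T$ satisfies
\begin{equation}\label{cells}
|KT|\le(1+\varepsilon)|T|,\qquad |T|\ge|K|/2\ge N_0.
\end{equation}

Let $V=B^{-1}K$ and $V_0=\bigcap_{k\in K}B^{-1}k$. Suppose that $V$ carries a finite mark, that $V\setminus V_0$ carries none, and that no two finite marks in $V$ agree. Then the site $t$ of the least mark in $V$ has $e\in T_t^\circ$. Hence
\[
\delta:=\Pr\Big(e\notin\bigcup_tT_t^\circ\Big)\le\exp(-\lambda)+\lambda\frac{|V\setminus V_0|}b+\frac{|V|^2}{\lambda b^2}.
\]
When $B$ runs through a F\o lner sequence, $|V|/b$ and $|V_0|/b$ tend to $1$, because $B^{-1}k=(k^{-1}B)^{-1}$. Also $H(\omega_e)\to0$ for fixed $\lambda$. Choosing first $\lambda$ and then $B$, we arrange that $(2+1/\varepsilon)\delta\le\varepsilon$ and $H(\omega_e)\le\varepsilon$.

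By stationarity, $\Ex|T_e\setminus T_e^\circ|=\sum_t\Pr(e\in T_t\setminus T_t^\circ)\le\delta$. In the same way,
\[
\sum_t\Pr(e\in T_t,\ t\text{ bad})=\Ex\big[|T_e|\mathbf 1_{\{e\text{ bad}\}}\big]\le(1+1/\varepsilon)\,\Ex|T_e\setminus T_e^\circ|.
\]
So a given site lies in no cell with probability at most $(2+1/\varepsilon)\delta\le\varepsilon$.

\medskip
\emph{The source.} Fix an order on $B$; it orders each cell $T_t^\circ\subset Bt$. Given the marks, fill each cell $T$ with a sample of $\nu_{|T|}$ and each remaining site with a uniform symbol, all independently. Let $\mu$ be the law of the resulting field $X$. The randomness for the cell $T_t^\circ$ can be attached to the site $t$, so $X$ is a finite-range factor of i.i.d.

There is a finite set $R\supset BB^{-1}$ such that the marks in $Rg$ determine whether $g$ lies in a cell, and in which one. For finite $W$, all cells that meet $W$ lie in $RW$. Therefore
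\[
H(X_W)\le H(\omega_{RW})+H(X_W\mid\omega_{RW})\le\varepsilon|RW|+(h+\varepsilon)|RW|+\varepsilon L|W|.
\]
Along a F\o lner sequence this gives $h(\mu)<h_0$, by~\eqref{choice}.

\medskip
\emph{Probability bound.} By~\eqref{atoms}, $\Pr(X_F=y\mid\omega)\le2^{-(1-\varepsilon)S}$, where
\[
S=\sum_{\text{cells }T}\min\{L|F\cap T|,h|T|\}+L\Big|F\setminus\bigcup_{\text{cells }T}T\Big|.
\]
Let $E$ be the part of $F$ that lies in cells with $h|T|<L|F\cap T|$. By~\eqref{cells},
\[
S\ge\frac{h|KE|}{1+\varepsilon}+L|F\setminus E|\ge\frac h{h_0(1+\varepsilon)}\Psi_K(F).
\]
Now use~\eqref{choice} and average over $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{emp} a)]
For finite non-empty $B$ put
\[
D_B=\{w\in\A^B:\mu^B(\{w\})\ge2^{-h|B|}\},\qquad Z_B(x)=\{t:(\sigma_tx)_B\notin D_B\}.
\]
Then $|D_B|\le2^{h|B|}$, and $Z_B$ is a stationary random set. By~\eqref{SM}, its density $\delta_B=\mu(e\in Z_B)$ tends to $0$ along every F\o lner sequence. We only use sets $B$ with $\delta_B<1$. We first show that for all $x$ and all finite non-empty $F$, with local density $f_B$,
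\begin{equation}\label{key}
\Hh_B(x_F)\le L|F|-\sum_{t\notin Z_B(x)}\big(Lf_B(t)-h\big)_++\frac{L|F|}{h|B|}.
\end{equation}

Entropy is at most cross-entropy. So for any laws $Q_\Gamma$ on $\A^\Gamma$, and any $y\in\A^F$ with $B$-words $w_t$ and traces $\Gamma_t$,
\begin{equation}\label{gibbs}
\Hh_B(y)\le\sum_{t\in B^{-1}F}-\frac1{|B|}\log Q_{\Gamma_t}(w_t).
\end{equation}
If $L|\Gamma|\le h|B|$, let $Q_\Gamma$ be uniform on $\A^\Gamma$. Otherwise let it be the equal mixture of that law and the uniform law on the projection of $D_B$ to $\Gamma$. Take $y=x_F$. A position with $Lf_B(t)\le h$ contributes $Lf_B(t)$ to~\eqref{gibbs}. There are at most $L|F|/h$ other positions. Each contributes at most $Lf_B(t)+1/|B|$, and at most $h+1/|B|$ if $t\notin Z_B(x)$. Since $\sum_tf_B(t)=|F|$, this proves~\eqref{key}.

Since $f_B\le1$, we have $(Lf_B-h)_+\ge(1+\kappa)(Lf_B-h_0)_+$. Also $\sum_t(Lf_B(t)-h_0)_+=L|F|-\Phi_B(F)$. Thus~\eqref{key} gives
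\[
\Hh_B(x_F)\le\Phi_B(F)-\kappa\big(L|F|-\Phi_B(F)\big)+L\sum_{t\in Z_B(x)}f_B(t)+\frac{L|F|}{h|B|}.
\]
The random term has expectation $L\delta_B|F|$. It exceeds $\varepsilon|F|/2$ with probability at most $2L\delta_B/\varepsilon$. Take $B=B_j$ with $j$ large, in a subsequence along which the lower limit $\rho'$ is attained. By Lemma~\ref{cover}~b), the upper limit in $n$ of the probability in the statement is at most $2L\delta_{B_j}/\varepsilon$. This tends to $0$ with $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{emp} b)]
The constant $C$ in~\eqref{taub} depends on the block and may grow faster than $\delta_B$ decays. We therefore measure the cost with one block and compress with a much larger one. Among sufficiently many such pairs of blocks, every window has almost the same local density for both members of some pair.

We may assume $\rho^*<L$. Fix $r\in(\rho^*,L)$. For every $K$, the level $r$ is stable for $\Psi_K(F_n,\cdot)/|F_n|$, with some constants $C(K)$ and $N(K)$.

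\medskip
\emph{Choice of blocks.} Fix an integer $I\ge1$. Choose $B_1,\dots,B_{I+2}$ successively from a F\o lner sequence so that $|B_i|\ge I$, $\delta_{B_i}<1$, and
\begin{gather}
|bB_j\triangle B_j|\le|B_j|/I\qquad(b\in B_i,\ i<j),\label{inv}\\
C(B_i^{-1})\,|B_i|\,\delta_{B_{i+1}}\le I^{-2}\qquad(i\le I).\label{small}
\end{gather}
The stationary random set $Z_i=B_iZ_{B_{i+1}}(x)$ has density at most $|B_i|\delta_{B_{i+1}}$. Put $N=\max_iN(B_i^{-1})$. By Lemma~\ref{transfer}~a) and~\eqref{small}, with probability at least $1-1/I$ we have
\begin{equation}\label{good}
\Psi_{B_i^{-1}}(F_n,Z_i)\le r|F_n|\qquad\text{for all }i\le I\text{ and }n\ge N.
\end{equation}

\medskip
\emph{A good pair for each window.} We claim that for every finite non-empty $F$ there is $i\le I$ with
\begin{equation}\label{meta}
\|f_{B_i}-f_{B_{i+1}}\|^2\le18|F|/I,
\end{equation}
where the norm is that of $\ell^2(G)$. The operators $P_iu(t)=|B_i|^{-1}\sum_{b\in B_i}u(bt)$ are contractions, and~\eqref{inv} gives $\|P_jP_i-P_j\|\le1/I$ for $i<j$. Put
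\[
u_i=|F|^{-1/2}P_i\mathbf 1_F=|F|^{-1/2}f_{B_i},\qquad a_i=\|u_i\|^2\in[0,1],\qquad v_i=\tfrac12(u_i+u_{i+1}).
\]
Then $\|u_{i+2}-P_{i+2}v_i\|\le1/I$, so $a_{i+2}\le\|v_i\|^2+3/I$. The parallelogram law yields
\[
\|u_i-u_{i+1}\|^2\le2(a_i-a_{i+2})+2(a_{i+1}-a_{i+2})+12/I.
\]
The sum of the right-hand sides over $i\le I$ is at most $4+2+12$. This proves~\eqref{meta}.

\medskip
\emph{Entropy estimate.} Let $x$ satisfy~\eqref{good}, let $F=F_n$ with $n\ge N$, and take $i$ as in~\eqref{meta}. Let $E\subset F\setminus Z_i$ attain the minimum in $\Psi_{B_i^{-1}}(F,Z_i)$, and put $V=B_i^{-1}E$. Then $h_0|V|+L|F\setminus E|\le r|F|$, so that
\[
(1-r/L)|F|\le|E|\le|V|\le L|F|/h_0.
\]
Since $E$ avoids $Z_i$, the set $V$ avoids $Z_{B_{i+1}}(x)$. Since $V$ contains every $t$ for which $B_it$ meets $E$, we have $\sum_{t\in V}f_{B_i}(t)\ge|E|$. By~\eqref{meta} and the Cauchy-Schwarz inequality,
\[
\sum_{t\in V}f_{B_{i+1}}(t)\ge|E|-|F|\sqrt{18L/(h_0I)}.
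\]
Apply~\eqref{key} with $B=B_{i+1}$, keeping only the terms with $t\in V$. With $\eta_I=L\sqrt{18L/(h_0I)}+L/(hI)$ we obtain
\begin{align*}
\Hh_{B_{i+1}}(x_F)&\le L|F\setminus E|+h|V|+\eta_I|F|\\
&\le r|F|-(h_0-h)|V|+\eta_I|F|\le\big(r-\kappa(L-r)+\eta_I\big)|F|.
\end{align*}
The index $i$ depends on $n$, but it takes only finitely many values. Lemma~\ref{cover}~b) therefore shows that, with probability at least $1-1/I$,
\[
\limsup_{n\to\infty}\frac{\Hh_{K_n}(x_{F_n})}{|F_n|}\le r-\kappa(L-r)+\eta_I.
\]
The left-hand side depends neither on $I$ nor on $r$. Let $I\to\infty$ and then $r\downarrow\rho^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
1. By Lemma~\ref{cover}~a) and the choice of $K_n$, for large $n$,
\[
\log|\T_n(r)|\le r|F_n|+|F_n|^{1/2}\log(|F_n|+1).
\]
Conversely, let $p$ be the empirical distribution of the letters of $y\in\A^{F_n}$. Taking $B=K_n$ and $Q_\Gamma=p^{\otimes\Gamma}$ in~\eqref{gibbs} gives $\Hh_{K_n}(y)\le|F_n|H(p)$. There are letter distributions $p_n$ with denominator $|F_n|$ such that $H(p_n)\le r$ and $H(p_n)\to r$. All $2^{(r+o(1))|F_n|}$ arrays with letter distribution $p_n$ lie in $\T_n(r)$. This proves b).

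\medskip
2. Let $r<\rho$. Choose $K$ and $\gamma\in(0,1)$ with $\gamma\limsup_n\Psi_K(F_n)/|F_n|>r$, and let $\mu$ be the source of Theorem~\ref{extremal}. Then $\mu^{F_n}(\U_n)\le|\U_n|2^{-\gamma\Psi_K(F_n)}$. If $(\U_n)$ has rate at most $r$, this tends to $0$ along a subsequence. This proves c).

\medskip
3. Let $r<\rho^*$. Choose $K$, a level $r'>0$ that is not stable for $\Psi_K(F_n,\cdot)/|F_n|$, and $\gamma\in(0,1)$, such that $\gamma r'>r$. Take three independent objects: the field $X$ of Theorem~\ref{extremal}, a uniform i.i.d.\ field $U$, and the set $Z$ of Lemma~\ref{transfer}~b) for the level $r'$, with density at most $\delta\le1/2$. Let $Y$ agree with $U$ on $Z$ and with $X$ elsewhere. Its law $\mu$ is a factor of i.i.d. For finite $W$, the array $Y_W$ is determined by $X_W$, $Z\cap W$ and $U_{Z\cap W}$. So $h(\mu)$ exceeds the entropy rate of $X$ by at most $H_2(\delta)+\delta L$, and $h(\mu)<h_0$ if $\delta$ is small. By~\eqref{split},
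\[
\Pr(Y_F=y\mid Z)\le2^{-L|F\cap Z|-\gamma\Psi_K(F\setminus Z)}\le2^{-\gamma\Psi_K(F,Z)}.
\]
For almost every $Z$ there are infinitely many $n$ with $\Psi_K(F_n,Z)>r'|F_n|$. If $(\U_n)$ has rate at most $r$, then $\Pr(Y_{F_n}\in\U_n\mid Z)\to0$ along these $n$. Hence, for each $N$, the event that $Y_{F_n}\in\U_n$ for all $n\ge N$ has probability $0$. This proves d).

\medskip
4. We have $\T_n(L)=\A^{F_n}$, and $r-\kappa(L-r)<r$ for $r<L$. So Theorem~\ref{emp}~b) gives the almost-sure assertion in a). Likewise, Theorem~\ref{emp}~a) gives $\mu^{F_n}(\T_n(\rho'))\to1$ for all $\mu\in\Perg$ with $h(\mu)<h_0$. By b) and c), this forces $\rho'\ge\rho$. On the other hand, for every $E\subset F$,
\[
\Phi_B(F)\le h_0|B^{-1}E|+L\sum_{t\notin B^{-1}E}\frac{|(F\setminus E)\cap Bt|}{|B|}\le h_0|B^{-1}E|+L|F\setminus E|.
\]
Thus $\Phi_B\le\Psi_{B^{-1}}$, and $\limsup_n\Phi_{B_j}(F_n)/|F_n|\le\rho$ for every $j$. It follows that $\rho'=\rho$ and that the limit in~\eqref{density} exists. This proves~\eqref{density} and completes a).
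\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
a) For a F\o lner sequence, the choice $E=F_n$ gives $\rho=h_0$. Conversely, let $\rho=h_0$ and $K=\{e,g\}$, and let $E_n$ attain $\Psi_K(F_n)$. Then
\[
h_0|gE_n\setminus E_n|+(L-h_0)|F_n\setminus E_n|=\Psi_K(F_n)-h_0|F_n|=o(|F_n|).
\]
Hence $|gF_n\setminus F_n|\le|gE_n\setminus E_n|+|F_n\setminus E_n|=o(|F_n|)$.

Now let $(F_n)$ be a F\o lner sequence. By~\eqref{zeta} we only need the upper bound on $\rho^*$, and it suffices to consider $K=K^{-1}\ni e$. Given $F$, $Z$ and an integer $I\ge1$, the sets $E_i=F\setminus K^iZ$, $0\le i\le I$, decrease. So $|E_i|-|E_{i+1}|\le|F|/I$ for some $i<I$. Since $KE_{i+1}\subset(KF\setminus F)\cup E_i$, the choice $E=E_{i+1}$ gives
\[
\Psi_K(F,Z)\le h_0|KF\setminus F|+h_0(1+1/I)|F|+(L-h_0)|F\cap K^IZ|.
\]
The map $Z\mapsto K^IZ$ commutes with right translations and multiplies cardinalities by at most $|K|^I$. Taking $I$ large, we see that every level above $h_0+(L-h_0)\zeta$ is stable for $\Psi_K(F_n,\cdot)/|F_n|$.

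\medskip
b) By a), it remains to show that a F\o lner sequence satisfies the stated ergodic theorem exactly when $\zeta=0$. The argument is standard. If $0<\alpha<\zeta$, Lemma~\ref{transfer}~b) gives an ergodic random set of density at most $\alpha/2$ whose frequency in $F_n$ exceeds $\alpha$ infinitely often. So the ergodic theorem fails.

Let $\zeta=0$ and $\alpha>0$. In an ergodic action, let $\psi$ have mean zero and $|\psi|\le1$, and put $\psi_B(z)=|B|^{-1}\sum_{b\in B}\psi(bz)$. By the F\o lner property, the averages of $\psi(gz)$ and of $\psi_B(gz)$ over $g\in F_n$ differ by $o(1)$. Apply Lemma~\ref{transfer}~a) at the level $\alpha$ to the stationary set $\{g:|\psi_B(gz)|>\alpha\}$. Outside a set of probability $C\Pr(|\psi_B|>\alpha)$, the absolute values of the averages have upper limit at most $2\alpha$. The constant $C$ does not depend on $B$. By the mean ergodic theorem, $\Pr(|\psi_B|>\alpha)\to0$ as $B$ runs through a F\o lner sequence. Since $\alpha$ was arbitrary, the averages tend to $0$ almost surely.

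\medskip
c) Formula~\eqref{density} with $B_k=\Lambda_k$ gives $\rho=\min\{L\delta,h_0\}/\delta$. For large $n$, a set that fills more than a fraction $\alpha$ of $F_n$ fills more than a fraction $\alpha\delta/2$ of $\Lambda_n$. The discrete Hardy-Littlewood maximal inequality therefore gives $\zeta=0$, and $\rho^*=\rho$ by~\eqref{zeta}.

\medskip
d) We combine a fixed interval, a moving interval as in~\cite{BJR}, and a sparse set. Write $r=h_0+c(L-h_0)$ and $r^*=h_0+(b+c)(L-h_0)$, and put $a=1-b-c$. For $l\ge4$ and $0\le m<l$, in lexicographic order, take the window $F=P\cup Q\cup S\subset\Z$ with
\[
P=[-\lfloor al\rfloor,0),\qquad Q=[ml,ml+\lfloor bl\rfloor),\qquad S=\{l^2+il:1\le i\le\lfloor cl\rfloor\}.
\]
Then $|F|=l+O(1)$. It suffices to consider $K=[0,k)$ with $kh_0\ge L$, and $l\ge k$. For $E\subset F$ we have $|K+E|\ge|E\setminus S|+k|E\cap S|$. This bound and the choices $E=P\cup Q$ and $E=P\setminus Z$ give, respectively,
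\begin{align*}
\Psi_K(F,Z)&\ge rl+(L-h_0)|Q\cap Z|-O(1),\\
\Psi_K(F)&\le rl+O(k),\\
\Psi_K(F,Z)&\le r^*l+L|[-l,0)\cap Z|+O(k).
\end{align*}
The first two lines give $\rho=r$. The third line and the Hardy-Littlewood inequality give $\rho^*\le r^*$. Finally, let $Z=[0,2l)$. For every $t\in[-l(l-1),0]$ there is $m<l$ with $Q\subset Z-t$, and then $\Psi_K(F,Z-t)\ge r^*l-O(1)$. Since $l(l-1)/|Z|\to\infty$, no level below $r^*$ is stable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{nonamen}]
We use two published results.
\begin{itemize}
\item If $G$ is countable and non-amenable, there are factors of Bernoulli shifts over $G$ that have arbitrarily small Rokhlin entropy and factor onto every Bernoulli shift~\cite[Proposition~4.1]{Bowen}.
\item Let $0<\delta\le1$, and let an ergodic action of a countably infinite group on a non-atomic standard probability space have Rokhlin entropy below $\delta L$. Then there are disjoint sets $P_a$, $a\in\A$, of total measure $\delta$, such that every partition $(P'_a)_{a\in\A}$ with $P'_a\supset P_a$ is generating~\cite[Theorem~2.3 and Lemma~2.2]{Seward}.
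\end{itemize}
Choose $\alpha\in(0,1/2)$ with $r+H_2(\alpha)+\alpha L<L$, and put $\delta=\alpha\beta$. The first result gives an ergodic action of Rokhlin entropy below $\min\{h_0,\delta L\}$ and an $\A$-valued function $\xi$ such that $U(g)=\xi(gz)$ is a uniform i.i.d.\ field. In particular the space is non-atomic. Take the sets $P_a$ of the second result. Let $\xi'$ equal $a$ on $P_a$ and $\xi$ elsewhere, and let $\mu$ be the law of the field $X(g)=\xi'(gz)$. Since $\xi'$ generates, $\mu$ is isomorphic to the action. So it is ergodic and has Rokhlin entropy below $h_0$.

At each site, $X$ and $U$ differ with probability at most $\delta$. By Markov's inequality, they differ at more than $\alpha|F_n|$ sites of $F_n$ with probability at most $\beta$. A Hamming ball of radius $\alpha|F_n|$ in $\A^{F_n}$ has at most $2^{(H_2(\alpha)+\alpha L)|F_n|}$ elements. Hence
\[
\mu^{F_n}(\U_n)\le\beta+|\U_n|\,2^{(H_2(\alpha)+\alpha L-L)|F_n|}=\beta+o(1).\qedhere
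\]
\end{proof}

\section{CONCLUSIONS}

For finite-alphabet ergodic sources of entropy rate below $h_0$ on a countably infinite amenable group, and for any windows of diverging size, the smallest rate of universally typical sets is $\rho$ in probability and $\rho^*$ almost surely. One family of sets, defined by the empirical entropy of partially observed blocks, attains both. Each lower bound is approached by individual sources, so in the worst case over the class nothing is gained by knowing the source. The excess of $\rho$ over $h_0$ is caused by low local density of the windows. The excess of $\rho^*$ over $\rho$ is caused by sets of small density that cover a substantial part of infinitely many windows. For cubes both effects vanish, and the rate is the value $h_0$ found in~\cite{KMSS}.

\end{document}
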